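# The Price of First-Order Feedback in Online Non-Convex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully first-order methods for online bilevel optimization (OBO) differentiate each inner function at several points, and the differences act as Hessian-vector products (HVPs). We determine how the bilevel local regret depends on this access. Let $\Delta$ bound the variation of the hyper-objective and the inner solution, and let $Q$ bound the gradient variation, with $1\le\Delta\le Q\le T$. With one exact gradient query per round, the minimax regret is $\Theta((T\Delta Q)^{1/3})$ for randomized learners and $\Theta(\sqrt{TQ})$ for deterministic ones. With any fixed number $K\ge2$ of queries, or with HVPs, it is $\widetilde\Theta(\sqrt{\Delta Q})$. First-order feedback therefore has a polynomial price even without noise, and a second gradient removes it. We also determine the optimal trade-off between regret and inner-level suboptimality for one-query learners. A single algorithm attains all the upper bounds. With two queries it has regret $O((1+V_T)\log T+\sqrt{H_{2,T}P_T})$, improving the previous constant-query first-order bound $O(T^{1/3}(1+V_T)+T^{2/3}P_T)$.

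## 1 Introduction

In OBO, a learner commits to a decision $x_t$ in each round $t\in[T]$ and then receives information about the problem

$$\min_{x\in\mathcal X}\ F_t(x):=f_t(x,y_t^*(x)),\qquad y_t^*(x)=\operatorname*{argmin}_{y\in\mathbb R^{d_2}}g_t(x,y).\tag{P1}$$

The inner function $g_t$ is strongly convex in $y$, while $F_t$ may be non-convex. The learner wants $x_t$ to be nearly stationary for $F_t$.

Jia and Chen [10] showed that gradients alone suffice for this task. With $O(\log T)$ queries per round, their regret is comparable to that of HVP-based methods. With a constant number of queries, their bound acquires polynomial factors of $T$ and additional gradient-variation terms. They expect the factors to be hard to remove and the additional terms to be necessary.

Their single-loop method evaluates $\nabla g_t$ at four points. In the usual first-order protocol of online learning, the learner sees only the gradient at the point it plays. Curvature must then be inferred by comparing gradients of *different* functions, so it is confounded with drift. We determine the minimax regret in this protocol and, up to a logarithm, for every other fixed number of queries.

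**Table 1.** Regret bounds with a constant number of queries per round. The variations are defined in Section 2.2, except for $E_{2,T}$ of [11], which includes the variation of $\nabla^2_{yy}g_t$.

| Algorithm | Queries per round | HVP | Local regret |
|---|---|---|---|
| FSOBO [11] | $O(1)$ | yes | $O(1+V_T+H_{2,T}+E_{2,T})$ |
| Single-loop F²OBO [10] | 4 | no | $O(T^{1/3}(1+V_T)+T^{2/3}P_T)$ |
| Algorithm 1 | 2 | no | $O((1+V_T)\log T+\sqrt{H_{2,T}P_T})$ |

**Table 2.** Our bounds on the minimax regret when $V_T+H_{2,T}\le\Delta$ and $Q_T\le Q$.

| Feedback per round | Upper bound | Lower bound |
|---|---|---|
| One gradient, deterministic learner | $O(\sqrt{TQ})$ | $\Omega(\sqrt{TQ})$ |
| One gradient, randomized learner | $O((T\Delta Q)^{1/3})$ | $\Omega((T\Delta Q)^{1/3})$ |
| Fixed $K\ge2$ gradients, or fixed $K\ge1$ with HVPs | $O(\sqrt{\Delta Q}+\Delta\log T)$ | $\Omega(\sqrt{\Delta Q})$ |

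### 1.1 Our Contributions

We first characterize OBO with one gradient per round, up to constants (Theorems 3.1 and 4.1). For bounded variation, $\Delta=Q=1$, the optimal regret is of order $\sqrt T$ without randomization and $T^{1/3}$ with it. One extra gradient or one HVP reduces it to $O(\log T)$. To our knowledge, this is the first separation in $T$ between exact first- and second-order feedback in OBO.

We then identify the cause of the separation: a one-query learner has to play suboptimal inner decisions in order to observe curvature. Limiting their cumulative suboptimality to $\Lambda$ forces regret $\Omega(\min\{T,\sqrt{T\Delta Q/\Lambda}\})$. Our algorithm attains the whole trade-off (Corollary 4.2).

Finally, we resolve both expectations of [10]. Two queries remove the polynomial factors of $T$, with no assumption on Hessian variation and no knowledge of the budgets (Theorem 3.2). Gradient variation is necessary for every fixed number of queries, even with HVPs, and the optimal dependence on it is $\sqrt{H_{2,T}P_T}$ (Theorem 4.3). None of the lower bounds assumes a linear-span or zero-respecting learner.

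### 1.2 Related Work

**Online Bilevel Optimization.** Window-averaged regret was studied in [3, 14, 18], and the unsmoothed regret used here in [10, 11, 15]. Jia, Wang and Chen [11] obtain $O(1+V_T)$ with inner loops, together with a matching lower bound for a span-restricted class. That lower bound does not depend on the number of queries.

**First-Order Bilevel Optimization.** Penalty methods appear in [4, 12]. We use the auxiliary linear system of [7], with finite differences as in [16, 19]. Our second auxiliary variable makes the bias a product of two errors, in the spirit of adjoint error correction [17].

Offline stochastic problems require $\Omega(\epsilon^{-6})$ gradients [9, 16]; see also [13]. Our one-query instances borrow the small-scale coupling used in those works, and our exponent $1/3$ corresponds to their rate with variance $Q/T$. Their results do not imply ours. In our setting every observed gradient must be the exact gradient of an admissible problem, and these problems must respect the variation budgets.

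**Limited Feedback.** The distinction between one and two queries is familiar from bandit optimization [1, 8], where the queries return function values. Subtracting the previous round's observation follows residual feedback [20]. Our lower bounds also use Assouad's method, the blocking technique of [2], and a rotational-invariance reduction related to [5].

## 2 Preliminaries

### 2.1 Notations and Assumptions

Norms are Euclidean or operator norms, $T\ge2$, and $\mathcal X\subseteq\mathbb R^{d_1}$ is closed and convex, with projection $\Pi_{\mathcal X}$. The first two assumptions are those of [10].

**Assumption 2.1.** Each $f_t$ is $L_{f,0}$-Lipschitz with $L_{f,1}$-Lipschitz gradient, and $|F_t|\le M$ on $\mathcal X$.

**Assumption 2.2.** Each $g_t(x,\cdot)$ is $\mu_g$-strongly convex, $\nabla g_t$ is $L_{g,1}$-Lipschitz, and $\nabla^2_{xy}g_t$ and $\nabla^2_{yy}g_t$ are $L_{g,2}$-Lipschitz.

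**Assumption 2.3.** The learner is given $(x_1,z_1)$ with $\|z_1-y_1^*(x_1)\|\le D_0$. There is $c_{\mathcal X}>0$ such that, for all $x\in\mathcal X$ and $s\in(0,1]$, the set $\mathcal X\cap B(x,s)$ contains a ball of radius $c_{\mathcal X}s$.

The geometric condition holds for $\mathbb R^{d_1}$ and for every compact convex set with nonempty interior. Put

$$\kappa_g=L_{g,1}/\mu_g,\qquad \alpha=1/L_{g,1},\qquad \rho=1-\frac1{2\kappa_g}.$$

For a fixed $x$, let $a_t,b_t,A_t,B_t$ denote $\nabla_xf_t,\nabla_yf_t,\nabla^2_{yy}g_t,\nabla^2_{xy}g_t$ at $(x,y_t^*(x))$. Define

$$J_t=\nabla y_t^*(x)=-B_tA_t^{-1},\qquad v_t^*=-A_t^{-1}b_t .$$

Then $\nabla F_t=a_t+J_tb_t$. Since $y_t^*$ is $\kappa_g$-Lipschitz, all these quantities are bounded and Lipschitz in $x$. In particular, $\|\nabla F_t\|\le L_0:=L_{f,0}(1+\kappa_g)$, and $\nabla F_t$ is $L_F$-Lipschitz for a constant $L_F$.

Fix a positive constant $\gamma\le\min\{1,1/(2L_F)\}$. The symbols $O(\cdot)$ and $\lesssim$ hide only $\gamma$ and the constants in the assumptions.

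### 2.2 Feedback Model and Regret

The sequence $(f_t,g_t)_{t\le T}$ is fixed in advance. In round $t$, the learner commits to $x_t$ and makes $K$ adaptive queries. A query at $(x,y)\in\mathcal X\times\mathbb R^{d_2}$ returns the exact gradients $\nabla f_t(x,y)$ and $\nabla g_t(x,y)$. An *HVP query* also returns $\nabla^2_{xy}g_t(x,y)v$ and $\nabla^2_{yy}g_t(x,y)v$ for a chosen $v$. Earlier functions cannot be queried.

We measure

$$\mathrm{BLReg}(T)=\sum_{t=1}^T\frac{\|x_t-\Pi_{\mathcal X}(x_t-\gamma\nabla F_t(x_t))\|^2}{\gamma^2},$$

$$\mathrm{Vio}(T)=\sum_{t=1}^T\ \sum_{\text{queries }(x,y)\text{ in round }t}\big[g_t(x,y)-g_t(x,y_t^*(x))\big].$$

Our algorithm queries only at $x=x_t$. For $K=1$, its query is the played pair $(x_t,y_t)$. Then $\mathrm{Vio}$ is the follower's regret, and also the cumulative constraint violation in the single-level reformulation of [10].

Set $h_1=p_1=q_1=0$. For $t\ge2$, let

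$$h_t=\sup_x\|y_t^*(x)-y_{t-1}^*(x)\|,$$

$$p_t^2=h_t^2+\sup_{x,y}\|\nabla_yf_t-\nabla_yf_{t-1}\|^2+\sup_{x,y}\|\nabla_yg_t-\nabla_yg_{t-1}\|^2,$$

$$q_t^2=p_t^2+\sup_{x,y}\|\nabla_xg_t-\nabla_xg_{t-1}\|^2.$$

The variations are

$$V_T=\sum_{t\ge2}\sup_x|F_t-F_{t-1}|,\qquad H_{2,T}=\sum_th_t^2,\qquad P_T=\sum_tp_t^2,\qquad Q_T=\sum_tq_t^2.$$

The first three are those of [10]. For $1\le\Delta\le Q\le T$, let $\mathcal C(\Delta,Q)$ be the class of sequences that satisfy the assumptions, $V_T+H_{2,T}\le\Delta$, and $Q_T\le Q$.

## 3 A Constant-Query Algorithm for Online Bilevel Optimization

### 3.1 Residual-Corrected Online Bilevel Optimizer (RCOBO)

Because $B_t=-J_tA_t$, every scalar $\omega$ and vector $v$ satisfy

$$\omega a_t+B_tv=\omega\nabla F_t-J_t(\omega b_t+A_tv).\tag{1}$$

A vector $u$ that tracks $v_t^*$ leaves a residual $b_t+A_tu$. This residual can be of order $\sqrt{p_t}$, because a gradient drift of $p_t$ permits a Hessian drift of $\sqrt{p_t}$.

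We pass the residual to a second vector $w$, which cancels it over the following rounds. Those rounds have different Hessians, but by (1) the cancellation is affected only by the change in $J_t$, which is of order $\sqrt{h_t}$. The remaining bias is the product of the two errors.

**Algorithm 1 (RCOBO).** Input: a radius $r\in(0,1]$, an integer $N\ge1$, and $(x,z)=(x_1,z_1)$.

*Procedure* $\mathrm{Probe}(v,\omega)$:

1. Query $(x,z)$, and let $t'$ be the round of this query.
2. Choose $s\in\{\pm1\}$. Query $(x,y)$ with $y=z+srv$, and let $t$ be the round of this query.
3. Compute $D=\omega\nabla f_t(x,y)+\frac sr\big(\nabla g_t(x,y)-\nabla g_{t'}(x,z)\big)$.
4. Set $z\leftarrow z-\alpha\nabla_yg_{t'}(x,z)$ and return $D=(D_x,D_y)$.

Repeat the following *epoch* until the horizon ends, committing to the current $x$ in every round:

1. Repeat $2N$ times: query $(x,z)$ and set $z\leftarrow z-\alpha\nabla_yg_t(x,z)$.
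2. Set $u=w=0$ and $G=0$.
3. For $k=1,\dots,3N$, with $\omega_k=\mathbf 1\{N<k\le2N\}$:
   - $D\leftarrow\mathrm{Probe}(u,1)$, then $D'\leftarrow\mathrm{Probe}(\omega_ku+w,\omega_k)$;
   - $u\leftarrow u-\alpha D_y$, $\ w\leftarrow w-\alpha D'_y$, $\ G\leftarrow G+D'_x/N$.
4. Let $\widehat G$ be the projection of $G$ onto $B(0,L_0)$, and set $x\leftarrow\Pi_{\mathcal X}(x-\gamma\widehat G)$.

Queries are issued at the rate of $K$ per round. Thus $t'=t-1$ when $K=1$, and $t'=t$ when $K=2$. The algorithm stores a constant number of vectors.

**Theorem 3.1.** Let $K=1$. Algorithm 1 has the following guarantees on $\mathcal C(\Delta,Q)$.

(a) With independent uniform signs, any $r\in(0,1]$, and $N=\lceil2\kappa_g\sqrt{Q/\Delta}/r\rceil$,

$$\mathbb E\,\mathrm{BLReg}(T)\lesssim\frac{\sqrt{\Delta Q}}r+Tr^2,\qquad \mathbb E\,\mathrm{Vio}(T)\lesssim\Delta+Tr^2.$$

In particular, $r=(\Delta Q/T^2)^{1/6}$ gives expected regret $O((T\Delta Q)^{1/3})$.

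(b) With $s\equiv1$, $r=(Q/T)^{1/4}$ and $N=\lceil2\kappa_g/r\rceil$, the regret is $O(\sqrt{TQ})$.

The two cases differ in how they handle the drift between the two queries of a probe. Random signs turn it into a martingale, which averages out over an epoch.

### 3.2 RCOBO with Two Queries per Round

When both queries of a probe see the same function, that drift vanishes and randomization is unnecessary.

**Theorem 3.2.** Under Assumptions 2.1–2.3, let $K=2$, $s\equiv1$, $r=T^{-1/2}$ and $N=\lceil\kappa_g\log T\rceil$. Then

$$\mathrm{BLReg}(T)\lesssim(1+V_T)\log T+\sqrt{H_{2,T}\min\{P_T,T\}}.$$

The same bound holds with one HVP query per round, if each probe is replaced by a single query at $(x,z)$ and returns $\omega\nabla f_t+(\nabla^2_{xy}g_t\,v,\nabla^2_{yy}g_t\,v)$.

**Remark 3.3.** Since $H_{2,T}\le P_T$, the bound is at most $O((1+V_T)\log T+P_T)$. It does not follow from replacing the HVPs of FSOBO by finite differences. That guarantee contains the Hessian variation, which can be of order $\sqrt{TP_T}$.

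## 4 Lower Bounds

All hard instances use the unit ball as $\mathcal X$, the initial point $z_1=0$, and the constants

$$\mu_g=c_{\mathcal X}=\tfrac12,\qquad L_{f,0}=L_{g,1}=2,\qquad L_{f,1}=L_{g,2}=M=D_0=1.$$

The dimension is sufficiently large in terms of the parameters in each statement. It does not depend on the learner.

### 4.1 One Query per Round

**Theorem 4.1.** Let $1\le\Delta\le Q\le T$, and consider learners with one gradient query per round.

(a) Every deterministic learner has regret $\Omega(\sqrt{TQ})$ on some sequence with $V_T=0$, $P_T\le1$ and $Q_T\le Q$.

(b) Every randomized learner has expected regret $\Omega((T\Delta Q)^{1/3})$ on some sequence with $V_T+P_T\le\Delta$ and $Q_T\le Q$.

(c) Let $\Lambda\ge1$. If a learner has $\mathbb E\,\mathrm{Vio}(T)\le\Lambda$ throughout $\mathcal C(\Delta,Q)$, then its expected regret is $\Omega(\min\{T,\sqrt{T\Delta Q/\Lambda}\})$ on some sequence in that class.

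Parts (a) and (b) also show why $Q_T$ is needed. If only $V_T$ and $P_T$ are bounded, a deterministic one-query learner can suffer linear regret.

**Corollary 4.2.** There is a constant $C$ such that, for $\Lambda\ge C\Delta$, the one-query minimax regret on $\mathcal C(\Delta,Q)$ subject to $\mathbb E\,\mathrm{Vio}(T)\le\Lambda$ is

$$\Theta\Big(\min\big\{T,\sqrt{T\Delta Q/\Lambda}\big\}+(T\Delta Q)^{1/3}\Big).$$

*Proof.* The lower bound is Theorem 4.1(b,c). For the upper bound, take $Tr^2=\min\{\Lambda/C,(T\Delta Q)^{1/3}\}$ in Theorem 3.1(a), and note that the regret never exceeds $L_0^2T$. ∎

### 4.2 Any Fixed Number of Queries

**Theorem 4.3.** There is an absolute constant $c>0$ with the following property. Let $K\ge1$ and $1\le H\le Q\le T$. For every randomized learner with $K$ HVP queries per round, some sequence with $V_T=0$, $H_{2,T}\le H$ and $Q_T\le Q$ has

$$\mathbb E\,\mathrm{BLReg}(T)\ge\tfrac12c^{2K+4}\sqrt{HQ}.$$

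In these instances both $f_t$ and $F_t$ are constant in time. Taking $H=\Delta$ completes Table 2. Since $P_T\le Q_T$, the theorem also shows that the second term of Theorem 3.2 is optimal.

## 5 Conclusion and Discussion

With a constant number of exact queries per round, HVPs improve the minimax regret by a polynomial factor only when there is a single query. In that case the learner must pay for curvature information with inner-level suboptimality, at the rate given in Corollary 4.2.

Some limitations remain. The last row of Table 2 has a gap of at most $\log T$ when $Q<\Delta\log^2T$. The optimal one-query tuning uses the budgets, and the randomized guarantee assumes an oblivious environment. The lower bounds use high dimension and exclude function-value feedback. We have not treated noisy gradients or optimized the dependence on $\kappa_g$.

## Appendix A. Preliminary Lemmas

**Lemma A.1 (Landau–Kolmogorov inequality).** Let $\varphi$ be a map on $\mathcal X$, or on a Euclidean space, whose derivative is bounded and Lipschitz with constants $O(1)$. Then $\|D\varphi(x)\|^2\lesssim\sup\|\varphi\|$.

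*Proof.* Put $s^2=\sup\|\varphi\|$. The cases $s=0$ and $s\ge1$ are immediate. Otherwise, take a ball $B(x',c_{\mathcal X}s)$ in the domain with $\|x'-x\|\le s$. Taylor's formula along each radius gives $\|D\varphi(x')\|\le2s^2/(c_{\mathcal X}s)+O(s)$. Moving from $x'$ to $x$ adds $O(s)$. ∎

**Lemma A.2.** At every $x\in\mathcal X$,

$$\|\nabla F_t-\nabla F_{t'}\|^2\lesssim\sup|F_t-F_{t'}|,\quad \|J_t-J_{t-1}\|^2\lesssim\min\{1,h_t\},\quad \|v_t^*-v_{t-1}^*\|^2\lesssim\min\{1,p_t\}.$$

*Proof.* The first two bounds follow from Lemma A.1 and boundedness. Applying that lemma to $y\mapsto\nabla_yg_t(x,y)-\nabla_yg_{t-1}(x,y)$ gives $\|A_t-A_{t-1}\|\lesssim\sqrt{p_t}+h_t$. Also $\|b_t-b_{t-1}\|\lesssim p_t$ and $h_t\le p_t$. The third bound follows because $A_t^{-1}$ and $b_t$ are bounded. ∎

**Lemma A.3 (Young's convolution inequality).** For $0<\lambda<1$ and $c_l\ge0$,

$$\sum_k\Big(\sum_l\lambda^{|k-l|}c_l\Big)^2\le\frac4{(1-\lambda)^2}\sum_lc_l^2.$$

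For two laws, write $\mathsf H(P,P')=1-\int\sqrt{dP\,dP'}$. Their total variation distance is at most $\sqrt{2\mathsf H(P,P')}$.

**Lemma A.4.** (i) Let $Z$ have independent coordinates with density $\cos^2(\pi z/2)$ on $[-1,1]$. Then the laws of $Z$ and $Z+\mu$ satisfy $\mathsf H\le2\|\mu\|^2$.

(ii) Consider two laws of a finite sequence of observations. If along every history the conditional one-step values of $\mathsf H$ sum to at most $\beta\le1$, then the joint laws satisfy $\mathsf H\le\beta$.

*Proof.* (i) In one dimension, let $\psi$ be the square root of the density. Then $\mathsf H=\frac12\|\psi-\psi(\cdot-\mu)\|_2^2\le\frac12\mu^2\|\psi'\|_2^2=\pi^2\mu^2/8$. For product laws, $1-\mathsf H$ is multiplicative.

(ii) Induct on the length. If the first step contributes $\beta_1$, then $1-\mathsf H\ge(1-\beta_1)(1-\beta+\beta_1)\ge1-\beta$. ∎

**Lemma A.5 (asymptotic freeness [6]).** Let $\mathsf w$ be a fixed nonempty reduced word in independent Haar orthogonal $d\times d$ matrices and their inverses. Then $d^{-1}\operatorname{tr}\mathsf w\to0$ in probability as $d\to\infty$.

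## Appendix B. Proof of Section 3

Lemma B.1 reduces the regret to the estimation errors. Lemmas B.2 and B.3 compare the probes with exact linear operations. Lemma B.4 proves the product bound for those operations, and Lemma B.5 combines the estimates.

Every parameter choice in Section 3 satisfies $\rho^N\le r$, which we assume throughout. Statements for $K=2$ include the HVP variant. A complete epoch lasts between $7N$ and $14N$ rounds, and sums over $j$ range over complete epochs.

Let $x^j$ be the decision in epoch $j$. The *round of a probe* is the round of its last query. Let $\overline\nabla_j$ be the average of $\nabla F_t(x^j)$ over the rounds of the $N$ second probes with $\omega_k=1$. Put $\varepsilon_j=\|\widehat G_j-\overline\nabla_j\|$.

**Lemma B.1.** With $\mathcal E=1+V_T+\sum_j\varepsilon_j^2$, we have $\sum_j\|x^{j+1}-x^j\|^2\lesssim\mathcal E$ and $\mathrm{BLReg}(T)\lesssim N\mathcal E$.

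*Proof.* Let $V^j$ be the part of $V_T$ incurred in epoch $j$. By Lemma A.2, every round $t$ of that epoch satisfies

$$\|\widehat G_j-\nabla F_t(x^j)\|^2\lesssim\varepsilon_j^2+V^j.\tag{2}$$

The projection step gives $\langle\widehat G_j,x^{j+1}-x^j\rangle\le-\|x^{j+1}-x^j\|^2/\gamma$. Let $t_j$ be the first round of the epoch. Smoothness and $\gamma\le1/(2L_F)$ yield

$$\frac{\|x^{j+1}-x^j\|^2}{4\gamma}\le F_{t_j}(x^j)-F_{t_j}(x^{j+1})+\frac\gamma2\|\widehat G_j-\nabla F_{t_j}(x^j)\|^2.$$

The function differences sum to at most $2M+V_T$, which proves the first claim.

By (2) and nonexpansiveness of the projection, each round of epoch $j$ has regret $O(\|x^{j+1}-x^j\|^2+\varepsilon_j^2+V^j)$. An incomplete final epoch costs $O(N)$. ∎

Number all queries consecutively. Let $e_i=\|z-y_t^*(x)\|$ at the moment of query $i$.

**Lemma B.2.** There are deterministic numbers $\tilde e_i$ with $\sum_i\tilde e_i^2\lesssim1+H_{2,T}$ such that $e_i\lesssim\tilde e_i+r$ for every query made by a probe. Moreover,

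$$\sum_ie_i^2\lesssim1+H_{2,T}+\sum_j\|x^{j+1}-x^j\|^2.$$

*Proof.* Set $\delta_1=D_0$. For $i>1$, set $\delta_i=h_t$ if query $i$ opens round $t$, and $\delta_i=0$ otherwise. Set $\delta_i'=\kappa_g\|x^{j+1}-x^j\|$ if query $i$ opens epoch $j+1\ge2$, and $\delta_i'=0$ otherwise.

The minimizer moves by at most $\delta_i+\delta_i'$ between queries $i-1$ and $i$. A gradient step contracts by $\rho$ the distance to the minimizer of the differentiated function. Such a step occurs at least once every two queries, so

$$e_i\lesssim\sum_{l\le i}\rho^{(i-l)/2}(\delta_l+\delta_l').$$

Let $\tilde e_i$ be the part of this sum involving $\delta_l$. Both square-sum bounds follow from Lemma A.3. A probe query comes at least $2N$ queries after the latest nonzero $\delta_l'$, and $\delta_l'\le\kappa_g\gamma L_0$. The remaining part is therefore $O(\rho^N)=O(r)$. ∎

**Lemma B.3.** A probe in round $t$, with last query $i$, returns

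$$\omega(a_t,b_t)+(B_tv,A_tv)+s\xi+\eta,\qquad\|\eta\|\lesssim(e_i+r\|v\|)(1+\|v\|).\tag{3}$$

The vector $\xi$ is determined before $s$ is drawn, and $\|\xi\|\le q_t/r$. In every epoch, complete or not,

$$r^2\sum_{\text{probes}}\|v\|^2\lesssim\sum_{\text{probe queries }i}(r^2+\tilde e_i^2).\tag{4}$$

If $K=2$, then $\xi=0$ and $\|v\|\lesssim1$.

*Proof.* Put $\xi=(\nabla g_t(x,z)-\nabla g_{t'}(x,z))/r$. The remaining difference quotient is

$$\int_0^1\big(\nabla^2_{xy}g_t\,v,\ \nabla^2_{yy}g_t\,v\big)(x,z+\tau srv)\,d\tau.$$

All evaluation points lie within $e_i+r\|v\|$ of $y_t^*(x)$, which gives (3).

The $y$-component of the output also equals $\omega\nabla_yf_t+\widetilde Av+s\xi_y$ for some $\mu_gI\preceq\widetilde A\preceq L_{g,1}I$. Hence, with $\xi$ and $\xi'$ belonging to the two probes of step $k$,

$$\|u_{k+1}\|\le\rho\|u_k\|+O(1+\|\xi_y\|),\qquad\|w_{k+1}\|\le\rho\|w_k\|+O(1+\|u_k\|+\|\xi'_y\|).$$

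For $K=2$, these recursions are bounded. For $K=1$, we have $\|\xi_y\|\le L_{g,1}(e_i+e_{i-1})/r$, because each inner gradient vanishes at its minimizer. Lemmas A.3 and B.2 then give (4). ∎

Fix a complete epoch $j$. Let $\bar u_k,\bar w_k,\overline G_j$ be the values obtained by deleting $s\xi+\eta$ from every output (3). Define

$$\bar h_j=\frac1N\sum_{t\in\text{epoch }j}\min\{1,h_t\},\qquad\bar p_j=\frac1N\sum_{t\in\text{epoch }j}\min\{1,p_t\}.$$

**Lemma B.4.** $\|\overline G_j-\overline\nabla_j\|^2\lesssim\bar h_j\bar p_j+r^2$.

*Proof.* A subscript $k$ on $a,b,A,B,J,v^*$ refers here to the round of the second probe in step $k$. The subscript $k^-$ refers to the round of the first probe. Put

$$R_k=b_k+A_k\bar u_k=A_k(\bar u_k-v_k^*).$$

We have $\bar u_{k+1}-v^*_{k^-}=(I-\alpha A_{k^-})(\bar u_k-v^*_{k^-})$. Consequently,

$$\|\bar u_{k+1}-v_{k+1}^*\|\le\rho\|\bar u_k-v_k^*\|+\|v_k^*-v^*_{k^-}\|+\|v_{k+1}^*-v^*_{k^-}\|.$$

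The last two terms span $O(1)$ consecutive rounds, and the initial error is $O(1)$. Lemmas A.2 and A.3, together with $\rho^N\le r$, give

$$\frac1N\sum_{N<k\le2N}\|R_k\|^2\lesssim\bar p_j+r^2.\tag{5}$$

Next, $\bar w_{k+1}=(I-\alpha A_k)\bar w_k-\alpha\omega_kR_k$. For $k>l$, define $\Phi_{k,l}=(I-\alpha A_{k-1})\cdots(I-\alpha A_{l+1})$, with $\Phi_{l+1,l}=I$. Then

$$\bar w_k=-\alpha\sum_{l<k}\Phi_{k,l}\,\omega_lR_l,\qquad\sum_{k=l+1}^{3N}\alpha A_k\Phi_{k,l}=I-\Phi_{3N+1,l}.$$

The second identity telescopes, however the matrices $A_k$ vary. Combining both identities with (1), we obtain

$$N(\overline G_j-\overline\nabla_j)=-\sum_{k=1}^{3N}J_k(\omega_kR_k+A_k\bar w_k)=-\sum_{N<l\le2N}\Gamma_lR_l,$$

where

$$\Gamma_l=\sum_{k=l+1}^{3N}(J_l-J_k)\,\alpha A_k\Phi_{k,l}+J_l\Phi_{3N+1,l}.$$

Since $\|\Phi_{k,l}\|\le\rho^{k-l-1}$ and $l\le2N$,

$$\|\Gamma_l\|\lesssim\sum_{k=l+1}^{3N}\rho^{k-l}\|J_k-J_{k-1}\|+\rho^N.$$

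Lemmas A.2 and A.3 give $\frac1N\sum_l\|\Gamma_l\|^2\lesssim\bar h_j+r^2$. The claim follows from (5), Cauchy–Schwarz, and $\bar h_j,\bar p_j\le14$. ∎

**Lemma B.5.** We have

$$N\,\mathbb E\sum_j\varepsilon_j^2\lesssim\sqrt{H_{2,T}\min\{P_T,T\}}+Tr^2+X,$$

where

$$X=\begin{cases}1+H_{2,T},&K=2,\\(1+H_{2,T})/r+Q_T/r^2,&K=1,\ s\equiv1,\\(1+H_{2,T})/r+Q_T/(Nr^2),&K=1,\ \text{random signs}.\end{cases}$$

*Proof.* Condition on the history before epoch $j$. This fixes $x^j$, and hence all the matrices $A_t,B_t$ of the epoch.

By (3), the deviations $u-\bar u$ and $w-\bar w$ follow a linear recursion with these fixed coefficients and inputs $s\xi+\eta$. The recursion is triangular, and its diagonal blocks have norm at most $\rho$. A unit input therefore changes the state $l$ steps later by $O((l+1)\rho^l)$. Summing over $l$ gives

$$G_j-\overline G_j=\underbrace{\frac1N\sum_{\text{probes }n}s_nM_n\xi_n}_{\mathsf m_j}+\underbrace{\frac1N\sum_{\text{probes }n}M_n\eta_n}_{\mathsf e_j},$$

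where the matrices $M_n$ are fixed by the conditioning and satisfy $\|M_n\|\lesssim1$. Because $G_j$ is projected onto a ball containing $\overline\nabla_j$, Lemma B.4 yields

$$\varepsilon_j^2\lesssim\bar h_j\bar p_j+r^2+\|\mathsf m_j\|^2+\min\{1,\|\mathsf e_j\|^2\}.$$

There are at most $T/(7N)$ complete epochs, and Cauchy–Schwarz gives $N\sum_j\bar h_j\bar p_j\lesssim\sqrt{H_{2,T}\min\{P_T,T\}}$. Let $E_j=\frac1N\sum_i\tilde e_i^2$, summed over the queries of epoch $j$. Then $N\sum_jE_j\lesssim1+H_{2,T}$.

If $K=2$, then $\mathsf m_j=0$, and (3) gives $\|\mathsf e_j\|^2\lesssim r^2+E_j$. This proves the first case.

If $K=1$, then (3) gives $\|\eta\|\lesssim r+r\|v\|^2+e_i^2/r$. By (4), $\|\mathsf e_j\|\lesssim r+E_j/r$. Using $\min\{1,z^2\}\le z$ for $z\ge0$, we get

$$\min\{1,\|\mathsf e_j\|^2\}\lesssim r^2+E_j/r.$$

For arbitrary signs, $\|\mathsf m_j\|^2\lesssim(Nr^2)^{-1}\sum_{t\in\text{epoch }j}q_t^2$. For independent uniform signs, the summands of $\mathsf m_j$ are martingale differences, so

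$$\mathbb E\|\mathsf m_j\|^2\lesssim\frac1{N^2r^2}\sum_{t\in\text{epoch }j}q_t^2.$$

Summing over $j$ proves the other two cases. ∎

### B.1 Proof of Theorem 3.1

For (a), Lemmas B.1 and B.5 give

$$\mathbb E\,\mathrm{BLReg}(T)\lesssim N\,\mathbb E\mathcal E\lesssim N\Delta+\sqrt{\Delta Q}+Tr^2+\frac\Delta r+\frac Q{Nr^2}\lesssim\frac{\sqrt{\Delta Q}}r+Tr^2.$$

Dividing by $N$ shows that $\mathbb E\mathcal E\lesssim\Delta+Tr^2$. Smoothness of $g_t$, Lemmas B.1 and B.2, and (4) give

$$\mathrm{Vio}(T)\lesssim\sum_ie_i^2+r^2\sum_{\text{probes}}\|v\|^2\lesssim\Delta+\mathcal E+Tr^2,$$

which proves the second bound.

For (b), Lemmas B.1 and B.5 bound the regret by a constant times $\Delta/r+\sqrt{\Delta Q}+Tr^2+Q/r^2$. This is $O(\sqrt{TQ})$. ∎

### B.2 Proof of Theorem 3.2

If $H_{2,T}>T$, the claim follows from $\mathrm{BLReg}(T)\le L_0^2T$. Otherwise $H_{2,T}\le\sqrt{H_{2,T}\min\{P_T,T\}}$. Apply Lemmas B.1 and B.5 with $Tr^2=1$ and $N\lesssim\log T$. ∎

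## Appendix C. Proof of Section 4

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. In any dimension, define

$$\phi_\ell(z)=z\,\chi(\|z\|^2/\ell^2).$$

Then $\phi_\ell(z)=z$ for $\|z\|\le\ell$, and $\|\phi_\ell\|\le2\ell$. Also $\|D^k\phi_\ell\|\le C_0\ell^{1-k}$ for $k=1,2,3$, where $C_0$ is absolute. Below, $c>0$ is a sufficiently small absolute constant, and implied constants do not depend on it.

Every instance has $\|\nabla F_t(x)-x\|\le1$. Since $\gamma\le1$, the gradient step stays in the unit ball. Thus $\mathrm{BLReg}(T)=\sum_t\|\nabla F_t(x_t)\|^2$.

### C.1 Proof of Theorem 4.1

Let $x\in\mathbb R^d$, $y\in\mathbb R$ and $\epsilon\in(0,1]$. For $\theta\in\{\pm1\}^d$, $|\zeta|\le\epsilon/2$ and $\nu\in\mathbb R^d$, define

$$\Psi_\theta(x)=\frac{c\epsilon^2}d\sum_{i=1}^d\theta_i\sin\frac{\sqrt d\,x_i}\epsilon,$$

$$f=\tfrac12\|x\|^2+y-\zeta,\qquad g=\tfrac12y^2-\phi_\epsilon(y)\Psi_\theta(x)+\tfrac12\Psi_\theta(x)^2-\zeta y+\langle\nu,x\rangle.$$

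We have $|\Psi_\theta|\le c\epsilon^2$, $\|\nabla\Psi_\theta\|\le c\epsilon$ and $\|\nabla^2\Psi_\theta\|\le c$. Hence the Hessian of $g-y^2/2$ is $O(c)$, as are the Lipschitz constants of $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$. The gradients are

$$\nabla f=(x,1),\qquad\nabla_yg=y-\phi_\epsilon'(y)\Psi_\theta-\zeta,\qquad\nabla_xg=(\Psi_\theta-\phi_\epsilon(y))\nabla\Psi_\theta+\nu.\tag{6}$$

Since $|\Psi_\theta+\zeta|<\epsilon$, we get $y^*=\Psi_\theta+\zeta$ and $F=\frac12\|x\|^2+\Psi_\theta$. All assumptions hold with the constants stated in Section 4.

With $s=\sqrt d\,x_i/\epsilon$, we have $\partial_iF=\frac\epsilon{\sqrt d}(s+c\theta_i\cos s)$. Because $|s|+c\cos s\ge c$,

$$\|\nabla F(x)\|^2\ge\frac{c^2\epsilon^2}d\,\#\{i:\theta_ix_i\ge0\}.\tag{7}$$

**Proof of (a).** Put $\epsilon=(Q/T)^{1/4}$. Run the learner on $f=\frac12\|x\|^2+y$ and $g=\frac12y^2$. Record its decisions $x_t$ and queries $(x_t',y_t')$.

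For uniform $\theta$, we have $\mathbb E\sum_t\Psi_\theta(x_t')^2\le T/d$. Choose $\theta$ for which the sum is at most $T/d$. Replacing $\theta$ by $-\theta$ if necessary, we may also assume that $\theta_ix_{t,i}\ge0$ for at least half of the pairs $(t,i)$. Use this $\theta$ in every round, with

$$\zeta_t=-\phi_\epsilon'(y_t')\Psi_\theta(x_t'),\qquad\nu_t=\big(\phi_\epsilon(y_t')-\Psi_\theta(x_t')\big)\nabla\Psi_\theta(x_t').$$

Then $|\zeta_t|\le C_0\sqrt{T/d}$ and $\|\nu_t\|\le3c\epsilon^2$. For large $d$, the sequence is admissible and satisfies $V_T=0$, $P_T\le\frac12$ and $Q_T\le\frac12+36c^2Q\le Q$.

By (6), the learner receives exactly the recorded answers and repeats its decisions. By (7), its regret is at least $c^2T\epsilon^2/2=c^2\sqrt{TQ}/2$.

**A random sequence for (b) and (c).** The value of $\epsilon$ is chosen below. Split the rounds into blocks of length $n=\lceil T\epsilon^2/\Delta\rceil$, the last possibly shorter. Draw an independent uniform $\theta$ for each block. Set

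$$\zeta_t=\delta Z_{t,0},\qquad\nu_{t,i}=\frac\sigma{\sqrt d}Z_{t,i},\qquad\delta=\frac{c\epsilon}T,\qquad\sigma=c\sqrt{Q/T},$$

where the $Z_{t,i}$ are independent with the density in Lemma A.4.

There are at most $\Delta/\epsilon^2$ changes of $\theta$. Each changes $F$, $y^*$ and $\nabla g$ by $O(c\epsilon^2)$. Hence every realization satisfies

$$V_T\lesssim c\Delta,\qquad P_T\lesssim c^2\Delta+T\delta^2,\qquad Q_T\lesssim c^2\Delta+T\delta^2+T\sigma^2.$$

For small $c$, it follows that $V_T+P_T\le\Delta$ and $Q_T\le Q$.

Fix a block and a coordinate $i$. Condition on the past, the learner's random seed, and all coordinates of $\theta$ except $\theta_i$. Write $\Psi_\theta=\Psi^0+\theta_i\psi$. For the query $(x_t',y_t')$, put

$$m_t=|\Psi^0(x_t')-\phi_\epsilon(y_t')|.$$

By (6), flipping $\theta_i$ shifts $\nabla_yg$ by $O(1/d)$. Up to sign, it shifts $\nabla_xg$ by

$$2(\Psi^0-\phi_\epsilon)\nabla\psi+2\psi\nabla\Psi^0.$$

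These two vectors are orthogonal, so the latter shift has squared norm at most $4c^2\epsilon^2m_t^2/d+4/d^2$. By Lemma A.4(i), the two conditional laws of the answer satisfy

$$\mathsf H\le8T\epsilon^2m_t^2/Q+o(1),$$

uniformly over queries as $d\to\infty$.

Let $\Sigma$ be the sum of $m_t^2$ over all but the last round of the block, and put $\tau=Q/(1000T\epsilon^2)$. Stop the transcript of these rounds just before any query that would raise the sum above $\tau$. For large $d$, Lemma A.4(ii) shows that the two stopped transcripts satisfy $\mathsf H\le0.01$. Their total variation distance is therefore below $0.15$.

No function of the stopped transcript guesses $\theta_i$ with probability above $0.575$. On the event $\Sigma\le\tau$, that transcript determines every decision in the block. Thus, for each round $t$ of the block,

$$\Pr(\theta_ix_{t,i}\ge0)\ge0.4-\Pr(\Sigma>\tau).\tag{8}$$

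**Proof of (b).** Take $\epsilon^6=\Delta Q/(9000T^2)$. Since $m_t\le3\epsilon$,

$$\Sigma\le9\epsilon^2(n-1)\le9T\epsilon^4/\Delta=\tau.$$

By (7) and (8), the expected regret is at least $0.4c^2T\epsilon^2=\Omega((T\Delta Q)^{1/3})$. Some realization of the sequence attains this bound.

**Proof of (c).** Take $d\ge1/\delta$. Since $\phi_\epsilon(y_t^*)=y_t^*=\Psi_\theta+\zeta_t$,

$$m_t\le C_0|y_t'-y_t^*(x_t')|+2\delta.$$

Strong convexity and $\Lambda\ge1$ imply that, for each $i$, the sum of $\mathbb E\Sigma$ over all blocks is at most $C_1\Lambda$, with $C_1$ absolute.

If $n=1$, then $\Sigma=0$. Otherwise $n\le2T\epsilon^2/\Delta$. In both cases Markov's inequality gives

$$\sum_{t=1}^T\Pr(\Sigma>\tau\text{ in the block of }t)\le\frac{2000C_1T^2\epsilon^4\Lambda}{\Delta Q}.$$

Choose $\epsilon^4=\min\{1,\Delta Q/(10^4C_1T\Lambda)\}$. The right side is then at most $0.2T$. By (7) and (8), the expected regret is at least $0.2c^2T\epsilon^2$, and again some realization attains this bound. ∎

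### C.2 Proof of Theorem 4.3

The instance links $x$ to the upper objective through a chain of $m=K+1$ layers. Both ends of the chain are redrawn in each round, while their combined effect stays fixed. The learner cannot cross the chain before its ends change.

**Construction.** Let $W_1,\dots,W_T,U_2,\dots,U_m$ be independent Haar orthogonal $d\times d$ matrices. Let $\theta$ be an independent uniform unit vector. Put

$$\beta_t=U_m\cdots U_2W_t\theta,\qquad\ell_1=(H/T)^{1/4},\qquad\ell_2=(Q/T)^{1/4}.$$

For $y=(y_1,\dots,y_m,y_o)\in(\mathbb R^d)^m\times\mathbb R$, define $f_t=\frac12\|x\|^2+y_o$ and

$$g_t=\tfrac12\|y\|^2-c\Big[\ell_1\langle\phi_{\ell_1}(y_1),W_t\phi_{\ell_1}(x)\rangle+\sum_{i=2}^m\langle y_i,U_iy_{i-1}\rangle+\ell_2\,\phi_{\ell_2}(y_o)\,\phi_{\ell_2}(\langle\beta_t,y_m\rangle)\Big].$$

For $k\le3$, the $k$th derivatives of the first and last terms in brackets are $O(\ell_1^{3-k})$ and $O(\ell_2^{3-k})$. The middle term is a time-independent quadratic with Hessian norm at most $2$. Thus Assumption 2.2 holds, and $\|\nabla g_t-\nabla g_{t-1}\|\lesssim c\ell_2^2$.

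Replace the cutoffs acting on $y$ by the identity. The resulting quadratic has a minimizer of norm at most $4c\ell_1^2<\ell_1\le\ell_2$. The cutoffs equal the identity near this point, so it is $y_t^*(x)$. In particular, $h_t\le8c\ell_1^2$. For small $c$, this gives $H_{2,T}\le H$ and $Q_T\le Q$.

At the minimizer, put $s_i=\langle U_i\cdots U_2W_t\theta,y_i\rangle$. The optimality conditions imply

$$s_1=c\big(\ell_1\langle\theta,\phi_{\ell_1}(x)\rangle+s_2\big),\qquad s_i=c(s_{i-1}+s_{i+1})\quad(1<i<m),$$

$$s_m=c(s_{m-1}+\ell_2y_o),\qquad y_o=c\ell_2s_m.$$

This system does not depend on $t$, and its Neumann series has nonnegative coefficients. Therefore

$$F_t(x)=\tfrac12\|x\|^2+\lambda\langle\theta,\phi_{\ell_1}(x)\rangle,\qquad c^{m+1}\ell_1\ell_2\le\lambda\le2c^2\ell_1\ell_2,$$

where $\lambda$ is deterministic. Hence $V_T=0$, and the remaining assumptions hold.

If $\|x\|\le\ell_1$, then $\nabla F_t(x)=x+\lambda\theta$. Otherwise $\|\nabla F_t(x)\|\ge\ell_1-C_0\lambda\ge\lambda$. So for every subspace $S$ containing $x$,

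$$\|\nabla F_t(x)\|^2\ge\lambda^2\big(1-\|\Pi_S\theta\|^2\big).\tag{9}$$

**A stronger oracle.** Fix the learner's random seed. Maintain subspaces $S_0,\dots,S_m$ of $\mathbb R^d$, all initially zero. Write $U_1=W_t$ during round $t$. We use three operations:

- **(A)** The learner adjoins to a specified $S_i$ a unit vector orthogonal to it.
- **(B)** The vector $\beta_t$ is revealed and adjoined to $S_m$.
- **(C)** For all $1\le i\le m$, the restrictions $U_i|_{S_{i-1}}$ and $U_i^\top|_{S_i}$ are revealed. Their images are adjoined simultaneously to $S_i$ and $S_{i-1}$, respectively.

Each round starts with one operation (A), placing $x_t$ in $S_0$, and one operation (B). For an HVP query $(x,y,v)$, use $2m+1$ operations (A) to place $x$ in $S_0$ and $y_i,v_i$ in $S_i$, followed by one operation (C). If a vector is already present, adjoin an arbitrary new direction.

Since $\phi_\ell(z)\in\operatorname{span}(z)$ and $D\phi_\ell(z)v\in\operatorname{span}(z,v)$, the revealed information determines the answer to the query. The schedule of operations is fixed, and the dimensions of the $S_i$ are bounded independently of $d$. We show that the final $S_0$ satisfies $\|\Pi_{S_0}\theta\|\to0$ in probability.

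**Reduction to random directions.** The group $O(d)^{m+1}$ acts by changing the basis in each layer:

$$\theta\mapsto O_0\theta,\qquad W_t\mapsto O_1W_tO_0^\top,\qquad U_i\mapsto O_iU_iO_{i-1}^\top.$$

This action preserves the law of the instance. Conditionally on the revealed information, the law remains invariant under the subgroup that fixes every $S_i$ pointwise. This follows by induction. Each new observation is an equivariant function of the instance under the current subgroup. Conditioning on it preserves invariance under its stabilizer, and the observed vectors are adjoined to the $S_i$.

In operation (A), we may therefore rotate the learner's vector by an independent Haar element of this subgroup. Modulo the group action, this does not change the joint law of the instance and the adjoined vectors. The rotated vector is uniform on the unit sphere of $S_i^\perp$.

Operations (B) and (C) are equivariant. Thus, modulo the group action, the configuration is a Markov chain whose transitions do not depend on the learner. Since $\|\Pi_{S_0}\theta\|$ is invariant, its law is the same for every learner. We may assume that each operation (A) enlarges its subspace by an independent uniform unit vector $\gamma_l\in\mathbb R^d$.

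**Asymptotic orthogonality.** Under this strategy, $S_0$ is spanned by a fixed finite list of vectors $\mathsf w\gamma_l$ and $\mathsf w\theta$. Here $\mathsf w$ is a reduced word in $W_1,\dots,W_T,U_2,\dots,U_m$ and their inverses. We remove repeated pairs of a word and a base vector from the list.

No word applied to $\theta$ is empty. Indeed, each such word descends from some $\beta_t=U_m\cdots U_2W_t\theta$, and each operation (C) multiplies it on the left by at most one letter. Round $t$ contains only $K<m$ such operations, so the rightmost letter $W_t$ survives that round. Later rounds never apply $W_t^{-1}$.

Inner products between vectors with different base vectors tend to zero in probability, by independence. For a common base vector $\gamma$, the inner product has the form $\langle\gamma,\mathsf w\gamma\rangle$ with $\mathsf w$ nonempty and reduced. Given the matrices, it has mean $d^{-1}\operatorname{tr}\mathsf w$ and variance $O(1/d)$. By Lemma A.5, it also tends to zero in probability.

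The Gram matrix of $\theta$ and the listed vectors therefore tends to the identity. Hence $\|\Pi_{S_0}\theta\|\to0$ in probability, and $\mathbb E\|\Pi_{S_0}\theta\|^2\le\frac12$ for large $d$.

Every decision $x_t$ lies in $S_0$, so (9) gives

$$\mathbb E\,\mathrm{BLReg}(T)\ge\tfrac12T\lambda^2\ge\tfrac12c^{2K+4}\sqrt{HQ}.$$

Averaging over the learner's seed and then fixing a realization of the instance completes the proof. ∎
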